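# An information criterion for quantum singular models that is unbiased to all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expressive models of quantum states are usually singular, and choosing among them requires an estimate of their generalization loss. Yano, Maeda and Yamamoto showed that their criterion QWAIC estimates this loss from $n$ measurements with bias $o(1/n)$. Their theorem needs full-rank states, an analytic model, and agreement between the optimal parameters of the classical and quantum losses. We construct a criterion that needs none of these hypotheses and whose bias has arbitrarily high order. The idea is to hold out one classical snapshot for testing and to refill the training set by virtually broadcasting another. In dimension $D$, the criterion of order $k$ has bias at most $(2k\sqrt{D-1}/n)^k$ times the standard deviation of the loss, for every true state. Under conditions weaker than theirs, it differs from QWAIC by only $O(n^{-3/2})$. It follows that QWAIC itself has bias $O(n^{-3/2})$, and this order is exact. At a pure state, the bias of QWAIC can be as large as $n^{-1/2}$. We also express the learning curve at rank-deficient states through the poles of two zeta functions.

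## I. Introduction

A statistical model is judged by how well it predicts data it has not seen. The training loss overstates this ability, and an information criterion corrects it so that its mean matches the mean generalization loss. AIC [1] does this for regular models. For mixtures and neural networks, which are not regular, Watanabe built singular learning theory and the criterion WAIC, whose bias from $n$ samples is $o(1/n)$ [2, 3].

Later work examined the remainder. Iba and Yano [4] extended WAIC to general losses through a posterior covariance, and expressed its distance from leave-one-out cross-validation by a third cumulant. Kariya [5] evaluated this cumulant for a Gaussian mixture. Such comparisons have a built-in limit: cross-validation estimates the loss for $n-1$ samples, and the passage to $n$ samples needs a separate argument.

In quantum state estimation, the natural loss is the quantum relative entropy. Yano and Yamamoto [6] derived criteria for this loss in regular models. Yano, Maeda and Yamamoto [7] treated singular models, using classical shadows [8] to define a training loss. They expanded the quantum generalization loss $G_n^Q$ to order $1/n$ and proved

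$$\mathbb E[\mathrm{QWAIC}]=\mathbb E[G_n^Q]+o(1/n).\tag{1}$$

To our knowledge, this result [7, Theorem III.4] has not been improved. It requires that:

- the model be analytic on a compact set, with all states of full rank (Fundamental conditions I and II);
- the classical and quantum log-likelihood ratios have relatively finite variance (Assumption S1);
- the classical and quantum losses have the same minimizers and vanishing orders (Assumption S2).

The last requirement is restrictive when the model does not contain the true state. The first excludes pure states, where standard tomographic asymptotics are known to fail [9, 10].

This paper introduces the *broadcast cross-validation* criterion $\mathrm{BCV}_k$ and proves the following.

1. For every true state, model and tomographically complete measurement, provided that the loss is bounded at each sample size,
$$\bigl|\mathbb E[\mathrm{BCV}_k]-\mathbb E[G_n^Q]\bigr|\le \bigl(2k\sqrt{D-1}/n\bigr)^k\,\mathrm{sd}(G_n^Q).$$
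2. The small bias does not come at the price of a large variance. Under conditions weaker than those of [7], $\mathrm{BCV}_k-\mathrm{QWAIC}=O(n^{-3/2})$ uniformly in $k\le n^{1/4}$. A correction of this size therefore lowers the error in (1) to $e^{-n^{1/4}}$.
3. Equation (1) holds with the sharp remainder $O(n^{-3/2})$, without S2 and without the quantum half of S1. It fails at pure states, so a change of criterion is necessary there.
4. At rank-deficient states, the $1/n$ learning curve can be replaced by $n^{-\alpha+o(1)}$, where $\alpha$ is the distance between the leading poles of two zeta functions.

The construction draws on several earlier ideas. Enlarging a sample without learning its law is the *sample amplification* of Axelrod, Garg, Sharan and Valiant [11]. Feldman, Kale, Majid and Talwar [12, Lemma 3.4] bound by $2|\mathcal X|/n^2$ the $\chi^2$ divergence caused by duplicating one observation from a finite alphabet $\mathcal X$. That is the classical counterpart of our estimate for $k=1$. We replace duplication by the virtual broadcasting map of Parzygnat, Fullwood, Buscemi and Chiribella [13]. The bound then depends on $D$ instead of the number of outcomes, which is at least $D^2$ and may be infinite. Our alternating weights are those of the iterated bootstrap [14], and the error estimate uses Hoeffding's theory of U-statistics [15].

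Section II fixes the setting, and Section III states the results with sketches of their proofs. Section IV gives examples, and Section V lists open questions. Appendix A discusses the assumptions, Appendix B collects the tools, and Appendix C contains the complete proofs.

## II. Preliminaries

### A. Bayesian estimation of quantum states

Let $\rho$ be an unknown state on $\mathbb C^D$, with $D\ge2$. Fix a tomographically complete POVM $\Pi$ on an arbitrary outcome space $\mathcal X$. Put $\mu=\operatorname{Tr}\Pi$ and write $\Pi(dx)=\Pi_x\,\mu(dx)$, so that

$$\Pi_x\ge0,\qquad \operatorname{Tr}\Pi_x=1,\qquad \int\Pi_x\,\mu(dx)=I .$$

When $\mathcal X$ is finite, we discard outcomes of $\mu$-measure zero.

The data $x^n=(x_1,\dots,x_n)$ are i.i.d. with density $q(x)=\operatorname{Tr}(\rho\Pi_x)$. We also write $q$ for this law, and $\mathbb E$ for expectation under it.

The classical snapshots $\hat\rho_x$ form a bounded measurable family of Hermitian matrices of trace one, with $\mathbb E[\hat\rho_X]=\rho$ for every $\rho$. One choice is $\hat\rho_x=\mathcal M^{-1}(\Pi_x)$, where $\mathcal M(A)=\int\operatorname{Tr}(A\Pi_x)\Pi_x\,\mu(dx)$. We abbreviate $\hat\rho_i=\hat\rho_{x_i}$ and $\bar\rho=\frac1n\sum_i\hat\rho_i$.

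A model is a measurable family of states $\sigma(\theta)$, $\theta\in\Theta$, together with a prior probability measure $\pi$. Its likelihood is $p(x|\theta)=\operatorname{Tr}(\sigma(\theta)\Pi_x)\le1$. Let $\langle\cdot\rangle$ and $\mathrm{Cov}$ denote the posterior mean and covariance, and set

$$\sigma_B(x^n)=\langle\sigma(\theta)\rangle,\qquad L(x^n)=-\log\sigma_B(x^n).$$

The losses and the criterion of [7] are

$$G_n^Q=\operatorname{Tr}(\rho L(x^n)),\qquad T_n^Q=\operatorname{Tr}(\bar\rho L(x^n)),$$

$$\mathrm{QWAIC}=T_n^Q+C_n^Q,\qquad C_n^Q=\frac1n\sum_{i=1}^n\mathrm{Cov}\bigl[\log p(x_i|\theta),\operatorname{Tr}(\hat\rho_i\log\sigma(\theta))\bigr].$$

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Positive constants $c,C$ may depend on the measurement, the model and $\rho$, but not on $n$, $k$ or the data.

### B. Virtual broadcasting

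The virtual broadcasting map [13] sends a Hermitian matrix $A$ to $\frac12\{A\otimes I,\mathrm{SWAP}\}$. Applying $\Pi$ to both outputs gives the signed measure

$$\nu_A(dy,dy')=\operatorname{Re}\operatorname{Tr}(A\Pi_y\Pi_{y'})\,\mu(dy)\,\mu(dy'),$$

a quasiprobability of Margenau–Hill type [16]. It is linear in $A$, and both its marginals equal $\operatorname{Tr}(A\Pi_y)\mu(dy)$. In particular, $\nu_{\hat\rho_x}$ has mass one and bounded total variation, and

$$\mathbb E[\nu_{\hat\rho_X}]=\nu_\rho.\tag{2}$$

The map is not a physical channel. We apply it only to stored snapshots, so no further experiment is needed.

## III. Main results

### A. Broadcast cross-validation

We make one standing assumption.

**Fundamental condition.** The posterior exists for all data, and for every $n$,

$$B_n:=\max_{m\le n}\ \sup_{x^m}\|L(x^m)\|<\infty .$$

For a finite measurement, this says only that $\log\sigma_B$, and hence the training loss, is always defined. It then implies $B_n=O(n)$. The same bound holds for any measurement if the prior gives positive mass to full-rank states (Lemma A.2). Models consisting of pure states are allowed, although QWAIC is undefined for them.

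Let $\mathbf i=(i_1,i_1',\dots,i_s,i_s')$ be a tuple of distinct indices in $\{1,\dots,n\}$, and let $\mathbf y=(y_1,y_1',\dots,y_s,y_s')\in\mathcal X^{2s}$. Write $x^n[\mathbf i\leftarrow\mathbf y]$ for the data with the entries at positions $\mathbf i$ replaced by $\mathbf y$.

**Definition.** For $1\le s\le k\le n/2$, let

$$R_s=\operatorname*{avg}_{\mathbf i}\int\operatorname{Tr}\bigl(\hat\rho_{i_1}L(x^n[\mathbf i\leftarrow\mathbf y])\bigr)\prod_{a=1}^s\nu_{\hat\rho_{i_a'}}(dy_a,dy_a'),$$

$$\mathrm{BCV}_k=\sum_{s=1}^k(-1)^{s-1}\binom ksR_s ,$$

where the average runs over all such tuples $\mathbf i$.

Thus $\mathrm{BCV}_1=R_1$ tests on one snapshot and broadcasts another into two virtual outcomes. The training set keeps its size $n$. When the likelihoods are positive, every term is obtained by reweighting the posterior of $x^n$.

### B. Unbiasedness to all orders

**Theorem III.1 (Main theorem).** For every true state $\rho$ and all $1\le k\le n/2$,

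$$\bigl|\mathbb E[\mathrm{BCV}_k]-\mathbb E[G_n^Q]\bigr|\le\sqrt{\frac{(D-1)^k}{\binom n{2k}}}\ \mathrm{sd}(G_n^Q)\le\left(\frac{2k\sqrt{D-1}}n\right)^k\mathrm{sd}(G_n^Q).$$

*Proof sketch.* The measure $\nu_\rho$ has a density $1+h$ with respect to $q\otimes q$, where $h$ has zero marginals and $\mathbb E[h^2]\le D-1$. Up to sign, the bias is the covariance of $G_n^Q$ with a degenerate U-statistic of order $2k$ with kernel $h^{\otimes k}$. See Appendix C.1. ∎

Since $0\le G_n^Q\le B_n$, we obtain bounds that do not depend on the true state.

**Corollary III.2.** Suppose $B_n=O(n)$. Uniformly over all $\rho$, the bias of $\mathrm{BCV}_k$ is

- $O(n^{1-k})$ for fixed $k$;
- $O(e^{-n^{1/4}})$ for $k=\lfloor n^{1/4}\rfloor$;
- $O(e^{-cn})$ for $k=\lfloor n/(2e\sqrt D)\rfloor$, with $c$ depending only on $D$.

Example IV.3 shows that no criterion can in general do better than exponential decay.

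### C. Fluctuations and the comparison with QWAIC

A criterion is useful only if its fluctuations are also small. We first consider full-rank models.

**Assumption F.** There are $\delta>0$ and $\theta_0\in\Theta$ such that:

1. $\sigma(\theta)\ge\delta I$ for all $\theta$;
2. $K(\theta):=\mathbb E\log\frac{p(X|\theta_0)}{p(X|\theta)}\ge c\,\|\sigma(\theta)-\sigma(\theta_0)\|^2$ for all $\theta$;
3. $V(t):=\pi(K\le t)$ satisfies $0<V(2t)\le CV(t)$ for all $t>0$.

This follows from the Fundamental conditions of [7] and the classical half of S1 (Lemma A.3). It places no condition on the minimizers of the quantum relative entropy.

**Theorem III.3 (Equivalence with QWAIC).** Under Assumption F, for every $1\le p<\infty$,

$$\max_{k\le n^{1/4}}\bigl(\mathbb E|\mathrm{BCV}_k-\mathrm{QWAIC}|^p\bigr)^{1/p}=O(n^{-3/2}).$$

Moreover, $\mathrm{sd}(G_n^Q)=O(n^{-1/2})$ and

$$\mathbb E[\mathrm{QWAIC}]=\mathbb E[G_n^Q]+O(n^{-3/2}).\tag{3}$$

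*Proof sketch.* Replacing observations tilts the posterior. To first order, removing the test observation produces $C_n^Q$, and the other replacements average out. Cauchy's estimate controls the higher orders. See Appendix C.2. ∎

The next result needs no assumption on ranks or optimal parameters.

**Theorem III.4 (Consistency at every state).** Let $\mathcal X$ be finite. For every $\rho$, all large $n$ and all $k\le\log n$,

$$\mathbb E|\mathrm{BCV}_k-G_n^Q|\le C^kB_n\,n^{-1/4}.$$

*Proof sketch.* Each $\log\langle v|\sigma_B|v\rangle$ is a bounded difference of two convex functions of the outcome counts. This makes $\log\sigma_B$ stable under a change of one observation. See Appendix C.3. ∎

Nondegenerate analytic models (Definition A.1) have $B_n=O(\log n)$ for finite measurements. For them, the single choice $k=\lceil\sqrt{\log n}\rceil$ gives a bias smaller than every power of $1/n$ and an error at most $n^{-1/4+o(1)}$, at every true state.

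### D. Asymptotic behavior of $G_n^Q$ at rank-deficient states

Suppose that $\rho$ is not of full rank, and let $Q$ be the projection onto its kernel. Define

$$\zeta(z)=\int\|\sigma(\theta)-\rho\|_2^{2z}\,d\pi,\qquad \zeta_\perp(z)=\int\|\sigma(\theta)-\rho\|_2^{2z}\operatorname{Tr}(Q\sigma(\theta))\,d\pi .$$

**Theorem III.5 (Rank-deficient expansion).** Let $\mathcal X$ be finite, with $q(x)>0$ for all $x$. Let the model be nondegenerate and analytic, with $\rho=\sigma(\theta_0)$ for some $\theta_0\in\operatorname{supp}\pi$. Let $-\lambda$ and $-\lambda_\perp$ be the largest poles of $\zeta$ and $\zeta_\perp$. Then $\alpha=\lambda_\perp-\lambda$ is rational, $\alpha\ge1/2$, and

$$\mathbb E[G_n^Q]=-\operatorname{Tr}(\rho\log\rho)+n^{-\alpha+o(1)}+O\!\left(\frac{\log^2n}{n}\right).$$

*Proof sketch.* Up to a nearly quadratic term, the relative entropy equals $\operatorname{Tr}(Q\sigma_B)$. This is comparable to a ratio of two volumes, which are governed by $\zeta_\perp$ and $\zeta$. See Appendix C.4. ∎

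When $\alpha<1$, this determines the learning exponent, which does not depend on the measurement. The endpoint $\alpha=1/2$ is the worst-case rate of nonadaptive tomography [10].

## IV. Concrete examples

The first three examples use the random Pauli measurement of a qubit. Its outcomes are $x=(j,\omega)\in\{1,2,3\}\times\{\pm1\}$, and

$$\mu(x)=\tfrac13,\qquad\Pi_x=\tfrac12(I+\omega P_j),\qquad\hat\rho_x=\tfrac12(I+3\omega P_j),$$

where $P_1,P_2,P_3$ are the Pauli matrices. We use the orthogonal pure states $\psi_\pm=\frac12\bigl(I\pm(P_1+P_2+P_3)/\sqrt3\bigr)$.

**Example IV.1 (The exact bias of QWAIC).** Fix $0\le a<1/2$. Let $\sigma(\theta)=(1-\theta)\psi_++\theta\psi_-$ with the uniform prior on $[a,1/2]$, and let $\rho=\sigma(a)$. Appendix C.5 shows that there is $b_a>0$ with

$$\mathbb E[\mathrm{QWAIC}]-\mathbb E[G_n^Q]\sim\begin{cases}-b_a\,n^{-3/2},&a>0,\\ \ \ b_0\,n^{-1/2},&a=0.\end{cases}\tag{4}$$

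For $a>0$, the model is analytic, realizable and of full rank, and both divergences vanish to second order. All hypotheses of [7] hold, so (3) is sharp even in their setting. For $a=0$, the true state is pure and (1) is false.

**Example IV.2 (Ordinary cross-validation is not enough).** Take the uniform prior on $\{\psi_+,\psi_-\}$ and $\rho=I/2$. Put $S_n=\sum_i\omega_i$ and $\tanh\beta=1/\sqrt3$. Then $G_n^Q=\log(2\cosh\beta S_n)$. Leave-one-out cross-validation with snapshots has mean $\mathbb E[G_{n-1}^Q]$. Since $S_n$ is a simple random walk,

$$\mathbb E[G_n^Q]-\mathbb E[G_{n-1}^Q]=\frac12\,\mathbb E\log\Bigl(1+\frac1{2\cosh^2\beta S_{n-1}}\Bigr)\ge c\,n^{-1/2}.$$

Corollary III.2 applies to this model and to the previous one.

**Example IV.3 (No criterion is exactly unbiased).** Let $\sigma(\theta)=\mathrm{diag}(\theta,1-\theta)$ with the uniform prior on $[0,1]$, and let $\rho=\sigma(t)$. We use polynomial approximation, as in [17]. If $N_\pm$ count the outcomes $(3,\pm1)$, then

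$$G_n^Q=-\log\frac{N_-+1}{N_++N_-+2}-t\log\frac{N_++1}{N_-+1}.$$

Hence $\mathbb E[G_n^Q]$ is a polynomial in $t$ of degree at most $n+1$. For odd $n$, its coefficient of $t^{n+1}$ has modulus

$$3^{-n}\Bigl|\sum_{j=0}^n(-1)^{n-j}\binom nj\log\frac{j+1}{n-j+1}\Bigr|=\frac2{3^n}\int_0^\infty e^{-u}(1-e^{-u})^n\frac{du}u\ge\frac{2\cdot3^{-n}}{(n+1)(n+2)},$$

where we used $1/u\ge e^{-u}$.

The mean of any statistic has degree at most $n$. By Chebyshev's theorem, a monic polynomial of degree $n+1$ has supremum norm at least $2^{-2n-1}$ on $[0,1]$. So for odd $n$, every statistic has bias at least $12^{-n}/((n+1)(n+2))$ at some true state.

**Example IV.4 (All rational exponents occur).** For integers $1\le i\le j$, take

$$\sigma(\theta)=\mathrm{diag}\bigl(\tfrac12+\theta^i,\ \tfrac12-\theta^i-\theta^j,\ \theta^j\bigr)$$

with the uniform prior on $[0,1/4]$, and let $\rho=\sigma(0)$. Then $\lambda=1/(2i)$ and $\lambda_\perp=(j+1)/(2i)$, so $\alpha=j/(2i)$. Every rational number in $[1/2,1)$ is therefore a learning exponent.

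## V. Conclusion and open questions

The quantum generalization loss can be estimated with bias of arbitrarily high order, whatever the rank of the true state and whether or not the model contains it. QWAIC is the leading approximation to this estimator for full-rank models, and it can fail at pure states.

Three questions remain. First, we have no fluctuation bound when $k$ is proportional to $n$, and we do not know the best rate in Theorem III.4. Second, for $\alpha\ge1$, Theorem III.5 does not determine the order of the learning curve. Third, $\mathrm{BCV}_k$ requires a matrix logarithm for each replacement of the data, and an efficient approximation for many qubits is still needed.

## Glossary

| Symbol | Meaning |
|---|---|
| $B_n$ | Bound on the norm of $L=-\log\sigma_B$ for at most $n$ observations |
| $f_x(\theta)$ | $\log p(x\vert\theta)-\log p(x\vert\theta_0)$, so that $K=-\mathbb E[f_X]$ |
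| $r(\theta)$ | $\sqrt{nK(\theta)}$ |
| $Z(x^n)$ | $\int\sigma(\theta)\prod_ip(x_i\vert\theta)\,d\pi$, so that $\sigma_B=Z/\operatorname{Tr}Z$ and $\operatorname{Tr}Z\le1$ |
| $\nu_A$ | Outcome quasiprobability of the virtual broadcast of $A$ |
| $\langle\cdot\rangle$, $\mathrm{Cov}$ | Posterior mean and covariance |

## Appendix A: Assumptions and the Fundamental condition

**Definition A.1.** A model is *analytic* if:

- $\Theta$ is a compact semianalytic subset of an open set $U\subset\mathbb R^d$;
- $\sigma$ is real analytic on $U$;
- $\pi$ has a density $\varphi_1\varphi_2$ on $\Theta$, with $\varphi_1\ge0$ analytic on $U$ and $\varphi_2>0$ smooth.

It is *nondegenerate* if $U$ is connected and the states $\sigma(\theta)$, $\theta\in\Theta$, have no common null vector.

The condition on the prior is Watanabe's [2], on whose theory [7] relies.

**Lemma A.2.**

1. If $\sigma(\theta)\ge\delta I$ for all $\theta$, then $B_n\le\log(1/\delta)$.
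2. If $\pi$ gives positive mass to full-rank states, then $B_n=O(n)$.
3. Let $\mathcal X$ be finite. If $\sigma_B$ exists and is invertible for the data set containing each outcome once, then $B_n=O(n)$.
4. If $\mathcal X$ is finite and the model is nondegenerate and analytic, then $B_n=O(\log n)$.

*Proof.* Part (1) is immediate.

(2) For some $\delta>0$, the set $A=\{\sigma\ge\delta I\}$ has positive prior mass. Then $\sigma_B\ge Z(x^m)\ge\pi(A)\delta^{m+1}I$.

(3) The matrix $\int\sigma\prod_xp(x|\theta)\,d\pi$ is positive definite. Hence $\int_A\sigma\,d\pi\ge\delta I$ for some $\delta>0$, where $A=\{\min_xp(x|\theta)\ge\delta\}$. Then $Z(x^m)\ge\delta^{m+1}I$.

(4) No $p(x|\cdot)$ vanishes identically, so Theorem B.1(1) applies to these functions. Fix at most $n$ observations, with $n\ge2$, and a chart $g$. The weight

$$w(u)=u^{h_g}\prod_ip(x_i|g(u))$$

has the form $u^A\beta(u)$, with $|A|\le Cn$ and $|\nabla\log\beta|\le Cn$.

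Start from a maximizer of $w$. Raise each coordinate that is at most $1/2$, and lower each other coordinate, by any amount up to $1/(4n)$. This decreases $w$ by at most a constant factor. So the probability density $\bar w=w/\int w$ is at most $Cn^d$.

Next, let $J(u^1,\dots,u^D)=\det\bigl(\frac1D\sum_j\sigma(g(u^j))\bigr)$. The image of $g$ has interior points, so by the identity theorem the states $\sigma(g(u))$ have no common null vector. Some $D$ of them then have none, and hence $J\not\equiv0$. Theorem B.1(2) gives $\mathrm{vol}\{J\le t\}\le Ct^\gamma$ for some $\gamma>0$.

Draw the $u^j$ independently from $\bar w$. For large $C'$, we have $J\ge n^{-C'}$ with probability at least $1/2$. The least eigenvalue is concave, and for a state it is at least the determinant. Therefore

$$\int\sigma(g(u))\,\bar w(u)\,du\ge\tfrac12n^{-C'}I .$$

Applying (B1) to $\langle v|Z|v\rangle$ and to $\operatorname{Tr}Z$ gives $\sigma_B\ge c\,n^{-C'}I$. ∎

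**Lemma A.3.** Let the model be analytic, with $\rho$ and all $\sigma(\theta)$ of full rank. Suppose that, for an optimal parameter $\theta_0\in\operatorname{supp}\pi$, the classical half of S1 holds, that is, $\mathbb E[f_X^2]\le CK$. Then Assumption F holds.

*Proof.* Compactness gives F(1). Since $p\le1$, we have $|f_x|\ge|\operatorname{Tr}(\Pi_x(\sigma(\theta)-\sigma(\theta_0)))|$. The density $q$ is bounded below and $\Pi$ is tomographically complete. Hence $\mathbb E[f_X^2]\ge c\|\sigma(\theta)-\sigma(\theta_0)\|^2$, which gives F(2). Condition F(3) is trivial if $\pi(K=0)>0$. Otherwise it follows from Theorem B.1(2) applied to $K$. ∎

## Appendix B: Mathematical tools

### 1. Algebraic geometry

We use two standard consequences of Hironaka's resolution theorem; see [2, Chapters 2, 4, 6 and 7] and [18].

**Theorem B.1.** Let $\Theta$, $U$ and $\pi$ be as in Definition A.1.

1. Let $U$ be connected, and let $F_1,\dots,F_m$ be nonzero analytic functions on $U$. There are finitely many analytic maps $g:[0,1]^d\to\Theta$, with Jacobians not identically zero, such that each $F_j\circ g$ is a monomial times an analytic function without zeros on the cube. Moreover, there are multi-indices $h_g\ge0$ such that, uniformly over measurable $H\ge0$,
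$$\int H\,d\pi\asymp\sum_g\int_{[0,1]^d}H(g(u))\,u^{h_g}du.\tag{B1}$$
2. Let $F$ be analytic on $U$ and nonnegative on $\Theta$. Suppose it has a zero in $\operatorname{supp}\pi$ and $\pi(F=0)=0$. Then $\int F^zd\pi$ continues meromorphically, and its largest pole $-\lambda$ is a negative rational number. If $m$ is the order of this pole, then $\pi(F\le t)\asymp t^\lambda(\log\frac1t)^{m-1}$ as $t\to0$.

### 2. The broadcasting inequality

**Lemma B.2.** For every $\rho$, we have $\nu_\rho=(1+h)\,q\otimes q$ for a symmetric function $h$. It satisfies $\mathbb E[h(X,y)]=0$ for $q$-almost every $y$, and $\mathbb E[h(X_1,X_2)^2]\le D-1$.

*Proof.* Write

$$\operatorname{Tr}(\rho\Pi_y\Pi_{y'})=\operatorname{Tr}\bigl[(\Pi_{y'}^{1/2}\rho^{1/2})(\rho^{1/2}\Pi_y^{1/2})(\Pi_y^{1/2}\Pi_{y'}^{1/2})\bigr].$$

The inequality $|\operatorname{Tr}(ABC)|\le\|A\|_2\|B\|_2\|C\|_2$ gives

$$|\operatorname{Tr}(\rho\Pi_y\Pi_{y'})|^2\le q(y)\,q(y')\operatorname{Tr}(\Pi_y\Pi_{y'}).$$

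Thus $\nu_\rho$ has a symmetric density $1+h$ with respect to $q\otimes q$, and

$$\mathbb E[(1+h)^2]\le\iint\operatorname{Tr}(\Pi_y\Pi_{y'})\,\mu(dy)\,\mu(dy')=\operatorname{Tr}I=D.$$

Both marginals of $\nu_\rho$ equal $q$. So $h$ has zero marginals, and $\mathbb E[h^2]=\mathbb E[(1+h)^2]-1$. ∎

### 3. Empirical process and posterior concentration

**Lemma B.3.** Under Assumption F, there is a random variable $M\ge1$ with $\mathbb P(M>t)\le Ce^{-ct^2}$ such that, for all $\theta$,

$$\|\bar\rho-\rho\|\le\frac M{\sqrt n},\qquad\Bigl|\sum_if_{x_i}(\theta)+r(\theta)^2\Bigr|\le Mr(\theta),\qquad\langle e^{r/M}\rangle\le C.$$

*Proof.* Let $\Omega$ be the bounded convex open set of Hermitian matrices with $\frac\delta2I<\tau<2I$. Consider

$$\eta_n(\tau)=n^{-1/2}\sum_i\bigl(\log\operatorname{Tr}(\Pi_{x_i}\tau)-\mathbb E\log\operatorname{Tr}(\Pi_X\tau)\bigr).$$

This is a normalized sum of bounded, centered, i.i.d. vectors in the Sobolev space $H^m(\Omega)$, where we fix $m>D^2/2+1$. Its norm has bounded second moment, so the bounded differences inequality gives it a sub-Gaussian tail. The same holds for $\sqrt n\|\bar\rho-\rho\|_2$.

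By Sobolev embedding, $C\|\eta_n\|_{H^m}$ bounds the Lipschitz constant of $\eta_n$. In view of F(2), the first two claims hold with

$$M=1+C\|\eta_n\|_{H^m}+\sqrt n\|\bar\rho-\rho\|_2 .$$

The posterior is proportional to $w\pi$, where $w=\exp\sum_if_{x_i}$. Integrating over $\{r\le1\}$ gives $\int w\,d\pi\ge e^{-2M}V(1/n)$. For $r\ge4M$, we have $e^{2M}w\le e^{-3r^2/4+r/2}$. Hence

$$\langle e^{r/M}\rangle\le e^4+\frac1{V(1/n)}\int e^{-3r^2/4+3r/2}\,d\pi .$$

By F(3), $\pi(r^2\le2^j)\le C^jV(1/n)$. Summing over dyadic shells bounds the last term by a constant. ∎

### 4. Stability of the logarithm of the Bayesian mean

Let $\mathcal X$ be finite, and let $\mathcal S=\{x:q(x)>0\}$. Regard $L$ and $Z$ as functions of the count vector $N$, and write $e_x$ for the unit vectors. Let $\mathcal G$ be the event that $N_x\ge\mathbb E[N_x]/2$ for all $x\in\mathcal S$. Its complement has probability at most $Ce^{-cn}$.

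**Lemma B.4.** Let $x,y\in\mathcal S$ be distinct, and put $d=e_x-e_y$. Let $b\in\mathbb Z^{\mathcal X}$ have sum zero, nonnegative entries outside $\mathcal S$, and $\|b\|_1\le\sqrt n$. For large $n$, uniformly in $b$,

$$\mathbb E\bigl[1_{\mathcal G}\|L(N+b+d)-L(N+b)\|\bigr]\le CB_nn^{-1/4}.$$

*Proof.* Put $N'=N+b$ and $T=\lceil n^{1/4}\rceil$. On $\mathcal G$, all count vectors below have nonnegative entries.

For a unit vector $v$, let $\phi_v=\log\langle v|Z|v\rangle$ and $\phi=\log\operatorname{Tr}Z$. Both are convex along lattice lines by the Cauchy–Schwarz inequality, and $-B_n\le\phi_v-\phi\le0$. The increment

$$\gamma(N')=\phi(N'+d)-\phi(N')=\log\frac{\operatorname{Tr}(\Pi_x\sigma_B(N'-e_y))}{\operatorname{Tr}(\Pi_y\sigma_B(N'-e_y))}$$

is nondecreasing along $d$, and $|\gamma|\le B_n$. Convexity gives

$$\phi_v(N'+d)-\phi_v(N')\le\frac{\phi_v(N'+Td)-\phi_v(N')}T\le\gamma(N'+Td)+\frac{B_n}T .$$

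In the same way, the left side is at least $\gamma(N'-Td)-B_n/T$. Subtracting $\gamma(N')$, and noting that $v$ is arbitrary, we get

$$e^{-\eta}\sigma_B(N')\le\sigma_B(N'+d)\le e^\eta\sigma_B(N'),\qquad\eta=\gamma(N'+Td)-\gamma(N'-Td)+\frac{B_n}T .$$

Operator monotonicity of the logarithm gives $\|L(N'+d)-L(N')\|\le\eta$.

Now condition on all counts except $N_x$ and $N_y$. Then $N_x$ is binomial. Its values compatible with $\mathcal G$ form an interval, and each has conditional probability at most $C/\sqrt n$. Over this interval, the sum of the nonnegative terms $\gamma(N'+Td)-\gamma(N'-Td)$ telescopes to at most $4TB_n$. Therefore $\mathbb E[1_{\mathcal G}\eta]\le CTB_n/\sqrt n+B_n/T$. ∎

## Appendix C: Proofs of the main results

### 1. Proof of Theorem III.1

Let $G(x^n)=\operatorname{Tr}(\rho L(x^n))$, which is bounded and symmetric.

In each term of $R_s$, the matrix $L(x^n[\mathbf i\leftarrow\mathbf y])$ does not involve the observations at the positions $\mathbf i$. The term is linear in each of the independent snapshots $\hat\rho_{i_1},\hat\rho_{i_1'},\dots,\hat\rho_{i_s'}$. By (2) and Fubini's theorem,

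$$\mathbb E[R_s]=\int G\,d\bigl(\nu_\rho^{\otimes s}\otimes q^{\otimes(n-2s)}\bigr).$$

For $s=0$, the right side is $\mathbb E[G]$. Expanding a tensor power, and using the symmetry of $G$ and Lemma B.2, we obtain

$$\mathbb E[G]-\mathbb E[\mathrm{BCV}_k]=\int G\,d\bigl((q\otimes q-\nu_\rho)^{\otimes k}\otimes q^{\otimes(n-2k)}\bigr)=(-1)^k\,\mathbb E\Bigl[G\prod_{a=1}^kh(X_{2a-1},X_{2a})\Bigr].\tag{C1}$$

For $S=\{j_1<\dots<j_{2k}\}\subset\{1,\dots,n\}$, put

$$H_S=\prod_{a=1}^kh(X_{j_{2a-1}},X_{j_{2a}}),\qquad U=\binom n{2k}^{-1}\sum_{|S|=2k}H_S .$$

By the symmetry of $G$, the last expectation in (C1) equals $\mathbb E[GU]$.

Each $H_S$ has mean zero, and $\mathbb E[H_S^2]\le(D-1)^k$. If $S\ne S'$, integrating first over a variable with index in $S\setminus S'$ shows that $\mathbb E[H_SH_{S'}]=0$. Thus

$$\mathbb E[U]=0,\qquad\mathbb E[U^2]\le\binom n{2k}^{-1}(D-1)^k .$$

The Cauchy–Schwarz inequality, applied to $\mathbb E[(G-\mathbb E[G])U]$, gives the first bound. The second follows from $\binom n{2k}\ge(n/2k)^{2k}$. ∎

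### 2. Proof of Theorem III.3

Put $\sigma_0=\sigma(\theta_0)$, $\Delta=\|\sigma(\theta)-\sigma_0\|$ and $\varepsilon=M^3n^{-3/2}$. By Assumption F, $|f_x|\le C\Delta$ and $\Delta\le Cr/\sqrt n$. Lemma B.3 gives $\langle r^p\rangle\le C_pM^p$, so $\langle\Delta^3\rangle\le C\varepsilon$.

Replacing the $a$-th pair of observations tilts the posterior by $e^{u_a}$, where

$$u_a=f_{y_a}+f_{y_a'}-f_{x_{i_a}}-f_{x_{i_a'}}=O(\Delta).$$

All estimates below are uniform in $\mathbf i$ and $\mathbf y$.

*Step 1: $k\le3$.* Let $s\le3$ and $u=\sum_{a\le s}u_a$, and let $\sigma_B'$ be the Bayesian mean after the replacement. We have $e^u=1+u+O(\Delta^2)$, and $\langle e^u\rangle$ is bounded below. Hence

$$\sigma_B'-\sigma_B=\frac{\mathrm{Cov}[\sigma,e^u]}{\langle e^u\rangle}=\mathrm{Cov}[\sigma,u]+O(\varepsilon).$$

The two means are within $C\langle\Delta\rangle$ of $\sigma_0$, and within $C\langle\Delta^2\rangle$ of each other. On states bounded below by $\delta I$, the matrix logarithm has bounded second derivative. If $\mathcal D$ is its derivative at $\sigma_0$, then

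$$\log\sigma_B'-\log\sigma_B=\mathrm{Cov}[\mathcal D\sigma,u]+O(\varepsilon)=\mathrm{Cov}[\log\sigma,u]+O(\varepsilon).$$

Put $F(A)=\int f_y\operatorname{Tr}(A\Pi_y)\,\mu(dy)$. Integrating over $\mathbf y$ gives

$$R_s=T_n^Q-\operatorname*{avg}_{\mathbf i}\mathrm{Cov}\Bigl[\operatorname{Tr}(\hat\rho_{i_1}\log\sigma),\ \sum_{a\le s}\bigl(2F(\hat\rho_{i_a'})-f_{x_{i_a}}-f_{x_{i_a'}}\bigr)\Bigr]+O(\varepsilon).$$

For fixed $i_1$, every other index is uniform on the remaining $n-1$ positions. With $\bar f=\frac1n\sum_if_{x_i}$, the second argument of the covariance therefore averages to

$$-f_{x_{i_1}}+2sF(\bar\rho)-(2s-1)\bar f+O(\Delta/n).$$

The first term contributes exactly $C_n^Q$ to $R_s$. Since $F(\rho)=-K$, Lemma B.3 bounds the other terms by $C(r^2+Mr)/n$. The first argument of the covariance is a constant plus $O(r/\sqrt n)$, so these terms contribute $O(\varepsilon)$.

Hence $R_s=\mathrm{QWAIC}+O(\varepsilon)$. The weights in $\mathrm{BCV}_k$ sum to one, so $\mathrm{BCV}_k=\mathrm{QWAIC}+O(\varepsilon)$ for $k\le3$.

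*Step 2: larger $k$.* For $4\le m\le k$ and $t\in\mathbb C^m$, define

$$\tau(t)=\frac{\langle\sigma e^{\sum_at_au_a}\rangle}{\langle e^{\sum_at_au_a}\rangle},\qquad\Phi(t)=-\log\tau(t).$$

Pascal's rule gives $\mathrm{BCV}_m-\mathrm{BCV}_{m-1}=\sum_s(-1)^{s-1}\binom{m-1}{s-1}R_s$. Each $\nu_{\hat\rho_i}$ has mass one, so $R_s$ can be written with $m$ pairs, of which only $s$ are replaced. Thus

$$\mathrm{BCV}_m-\mathrm{BCV}_{m-1}=\operatorname*{avg}_{\mathbf i}\int\operatorname{Tr}\Bigl(\hat\rho_{i_1}\sum_{1\in S\subset\{1,\dots,m\}}(-1)^{|S|-1}\Phi(1_S)\Bigr)\prod_{a=1}^m\nu_{\hat\rho_{i_a'}}(dy_a,dy_a').\tag{C2}$$

Let $P=c_0\sqrt n/M$, with a small constant $c_0$. If $\|t\|_1\le P$, then $|\sum_at_au_a|\le Cc_0r/M$. Lemma B.3 gives

$$\bigl\langle|e^{\sum_at_au_a}-1|\bigr\rangle\le Cc_0\langle e^{r/M}\rangle\le C'c_0 .$$

For small $c_0$, it follows that $\|\tau(t)-\sigma_B\|\le\delta/2$, and so $\|I-\tau(t)\|\le1-\delta/2$. The power series of the logarithm then makes $\Phi$ holomorphic and bounded by a constant on this domain.

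Suppose $2m\le P$. The alternating sum in (C2) equals $\pm\int_{[0,1]^{m-1}}\partial_2\cdots\partial_m\Phi(1,t_2,\dots,t_m)\,dt$. Cauchy's estimate with radius $P/(2m)$ bounds it by $C(2m/P)^{m-1}$. The measures $\nu_{\hat\rho_i}$ have bounded total variation. Hence, for a constant $C_1\ge1/c_0$,

$$|\mathrm{BCV}_m-\mathrm{BCV}_{m-1}|\le C\bigl(C_1mM/\sqrt n\bigr)^{m-1}.$$

On the event $C_1kM\le\sqrt n/2$, this holds for all $m\le k$, and

$$|\mathrm{BCV}_k-\mathrm{BCV}_3|\le C\varepsilon\sum_{m\ge4}m^32^{4-m}=O(\varepsilon).$$

For $k\le n^{1/4}$, the complementary event has probability at most $Ce^{-c\sqrt n}$. On it, we use the trivial bound $|\mathrm{BCV}_k-\mathrm{BCV}_3|\le C^k$. Since $M$ has bounded moments of all orders, the first claim follows.

*Step 3: the bias of QWAIC.* We have $|G_n^Q+\operatorname{Tr}(\rho\log\sigma_0)|\le C\langle\Delta\rangle\le CM/\sqrt n$, so $\mathrm{sd}(G_n^Q)=O(n^{-1/2})$. By Theorem III.1, $\mathrm{BCV}_1$ has bias $O(n^{-3/2})$. Step 1 now gives (3). ∎

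### 3. Proof of Theorem III.4

The weights in $\mathrm{BCV}_k$ sum to one, and their absolute values sum to less than $2^k$. It therefore suffices to prove $\mathbb E|R_s-G_n^Q|\le C^sB_nn^{-1/4}$ for $s\le\log n$. The difference is always at most $C^sB_n$, so we may work on $\mathcal G$.

For $\mathbf z=(z_1,z_1',\dots,z_s,z_s')\in\mathcal S^{2s}$, let $P_n(\mathbf z)$ be the fraction of tuples $\mathbf i$ at which the data equal $\mathbf z$. Write $[\mathbf z]$ for its count vector. Then

$$R_s=\sum_{\mathbf z\in\mathcal S^{2s}}\sum_{\mathbf y\in\mathcal X^{2s}}P_n(\mathbf z)\operatorname{Tr}\bigl(\hat\rho_{z_1}L(N-[\mathbf z]+[\mathbf y])\bigr)\prod_a\nu_{\hat\rho_{z_a'}}(y_a,y_a').$$

This sum has at most $C^s$ terms. Fix $o\in\mathcal S$ and make three replacements.

First, replace $[\mathbf z]$ inside $L$ by $2se_o$. By at most $2s$ applications of Lemma B.4 to each term, this costs $C^sB_nn^{-1/4}$ in $L^1$.

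Second, replace $P_n(\mathbf z)$ by its mean, which is the probability of $\mathbf z$. As a U-statistic of order $2s$ with values in $[0,1]$, it has variance at most $2s/n$ [15]. This costs $C^sB_nn^{-1/2}$. The sum over $\mathbf z$ can now be carried out using (2), leaving

$$\sum_{\mathbf y}\nu_\rho^{\otimes s}(\mathbf y)\operatorname{Tr}\bigl(\rho L(N-2se_o+[\mathbf y])\bigr).$$

Third, Lemma B.2 shows that only $\mathbf y\in\mathcal S^{2s}$ contribute. So Lemma B.4 lets us replace the argument of $L$ by $N$, at a cost of $C^sB_nn^{-1/4}$. Since $\nu_\rho$ has mass one, what remains is $G_n^Q$. ∎

### 4. Proof of Theorem III.5

Put $\Delta=\|\sigma(\theta)-\rho\|_2$ and $\chi(\theta)=\operatorname{Tr}(Q\sigma(\theta))$. By nondegeneracy, the analytic function $\chi$ is positive almost everywhere on $\Theta$. Theorem B.1(2), applied to $\pi$ and to the normalization of $\chi\pi$, gives

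$$W(t):=\pi(\Delta^2\le t)=t^{\lambda+o(1)},\qquad W_\perp(t):=\int_{\Delta^2\le t}\chi\,d\pi=t^{\lambda_\perp+o(1)},$$

with rational exponents. Since $\chi\le\sqrt D\,\Delta$, we have $\alpha\ge1/2$.

*Step 1: reduction to $\langle\chi\rangle$.* Let $r_i$ and $s_j$ be the eigenvalues of $\rho$ and $\sigma_B$, and let $c_{ij}$ be the squared overlaps of their eigenvectors. Then

$$G_n^Q+\operatorname{Tr}(\rho\log\rho)=\sum_{i,j}c_{ij}\Bigl(r_i\log\frac{r_i}{s_j}-r_i+s_j\Bigr).$$

The terms with $r_i=0$ sum to $\langle\chi\rangle$. For $r_i>0$, the bracket is nonnegative. It is at most $2(r_i-s_j)^2/r_i$ if $s_j\ge r_i/2$, and at most $r_iB_n\le4B_n(r_i-s_j)^2/r_i$ otherwise. Also $\sum c_{ij}(r_i-s_j)^2=\|\rho-\sigma_B\|_2^2\le\langle\Delta^2\rangle$. By Lemma A.2(4),

$$0\le G_n^Q+\operatorname{Tr}(\rho\log\rho)-\langle\chi\rangle\le C\log n\,\langle\Delta^2\rangle.\tag{C3}$$

*Step 2: posterior estimates.* Let $w=\prod_ip(x_i|\theta)/q(x_i)$, so that $\mathbb E[w]=1$. Let $\hat q$ be the empirical distribution. For large $A$, the event $\mathcal E=\{\|\hat q-q\|_1^2\le A\log n/n\}$ has probability at least $1-n^{-\alpha-1}$.

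On $\mathcal E$, Pinsker's inequality and tomographic completeness give

$$\log w=n\,\mathrm{KL}(\hat q\|q)-n\,\mathrm{KL}(\hat q\|p(\cdot|\theta))\le C\log n-cn\Delta^2 .$$

Put $t_-=1/(n\log n)$. For $\Delta^2\le t_-$, Taylor expansion on $\mathcal E$ gives

$$\log w\ge-C\sqrt{n\log n}\,\Delta-Cn\Delta^2\ge-C'.$$

Hence, on $\mathcal E$,

$$\int w\,d\pi\ge cW(t_-),\qquad\int\chi w\,d\pi\ge cW_\perp(t_-).$$

Put $t_+=A'\log n/n$. For large $A'$, these bounds show that the posterior mass of $\{\Delta^2>t_+\}$ is at most $n^{-\alpha-1}$ on $\mathcal E$. Consequently $\mathbb E\langle\Delta^2\rangle=O(\log n/n)$. Using $\mathbb E[w]=1$, we also get

$$\mathbb E\langle\chi\rangle\le C\,\frac{W_\perp(t_+)}{W(t_-)}+2n^{-\alpha-1}=n^{-\alpha+o(1)}.$$

By Markov's inequality, with probability at least $1/3$ both $\mathcal E$ and $\int_{\Delta^2\le t_+}w\,d\pi\le2W(t_+)$ hold. On this event $\int w\,d\pi\le4W(t_+)$, so

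$$\mathbb E\langle\chi\rangle\ge c\,\frac{W_\perp(t_-)}{W(t_+)}=n^{-\alpha+o(1)}.$$

Taking expectations in (C3) completes the proof. ∎

### 5. Proof of Equation (4)

Put $u=\theta-a$ and $\ell(\theta)=\log\frac\theta{1-\theta}$. For an outcome $x=(j,\omega)$, let

$$z=\operatorname{Tr}(\hat\rho_x\psi_-)-a=\tfrac12(1-\sqrt3\,\omega)-a .$$

Then $\mathbb E[z]=0$, $\mathbb E[z^2]=v:=\frac12+a(1-a)$ and $\mathbb E[z^3]=(1-2a)v$. With $w=z/v$, we have

$$\frac{p(x|\theta)}{q(x)}=1+wu,\qquad\operatorname{Tr}(\hat\rho_x\log\sigma(\theta))=\log(1-\theta)+(a+z)\ell(\theta).$$

The ratio $1+wu$ is bounded above and below by positive constants.

In this subsection, $z$ refers to the last observation and $\langle\cdot\rangle$ to the posterior given the first $n-1$. Let $m,\kappa_2,\kappa_3$ be the first three cumulants of $u$ under that posterior. The full posterior is its tilt by $1+wu$. Write $\mathrm{Cov}_n$ for the full posterior covariance. The full posterior mean is

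$$\theta_B=a+m+\frac{w\kappa_2}{1+wm}.$$

By exchangeability,

$$\mathbb E[G_n^Q-T_n^Q]=\mathbb E[z\,\ell(\theta_B)],\qquad\mathbb E[C_n^Q]=\mathbb E\,\mathrm{Cov}_n\bigl[\log(1+wu),\ \log(1-\theta)+(a+z)\ell(\theta)\bigr].$$

*The limiting posterior.* Let $t=u\sqrt{(n-1)/v}$, and let $\Lambda(t)$ be the log-likelihood ratio of the first $n-1$ observations. Its derivative $\xi_n=\Lambda'(0)$ has bounded moments and tends in law to a standard normal variable $\xi$. Also $-C\le\Lambda''\le-c$, and $\Lambda(t)-\xi_nt+t^2/2\to0$ locally uniformly in probability.

The mode $t^*$ satisfies $t^*\le|\xi_n|/c$ and $|\Lambda'(t^*)|\le|\xi_n|$. So the posterior density of $t$ is at most $C(1+|\xi_n|)e^{-c(t-t^*)^2/2}$. It follows that $\langle t^p\rangle$, $\langle\log^2t\rangle$ and $1/\langle t\rangle$ are bounded by polynomials in $|\xi_n|$.

By dominated convergence and uniform integrability, the expected posterior functionals used below converge to those of the density $p_\xi(t)\propto e^{\xi t-t^2/2}$ on $(0,\infty)$.

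Let $\bar t$ be the mean of $p_\xi$. Integration by parts gives $\mathrm{Cov}_\xi[t,g]=\langle\tau g'\rangle_\xi$, where

$$\tau(t)=\frac1{p_\xi(t)}\int_t^\infty(s-\bar t)\,p_\xi(s)\,ds=1-\frac{R(t)}{R(0)},\qquad R(t)=\int_0^\infty e^{(\xi-t)s-s^2/2}ds .$$

The function $\tau$ is strictly increasing and strictly concave, with $\tau(0)=0$. Hence $\tau(t)/t$ is strictly decreasing, and

$$\langle(t-\bar t)^3\rangle_\xi=2\,\mathrm{Cov}_\xi[\tau,t]>0,\qquad\mathrm{Cov}_\xi[t,\log t]-\frac{\mathrm{Var}_\xi[t]}{\bar t}=-\frac{\mathrm{Cov}_\xi[\tau/t,t]}{\bar t}>0.\tag{C4}$$

*The case $a>0$.* Evaluate $\ell'$ and $\ell''$ at $a$, and put $\gamma=\mathbb E[zw^2]=(1-2a)/v$. We expand with errors $O(\langle u^4\rangle)$, whose expectations are $O(n^{-2})$. Averaging over the last observation gives

$$\mathbb E_z[z\,\ell(\theta_B)]=\ell'\kappa_2+(\ell''-\gamma\ell')m\kappa_2+O(\langle u^4\rangle).$$

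Up to constants and terms $O(u^3)$, the two arguments of $\mathrm{Cov}_n$ are

$$wu-\tfrac12w^2u^2\qquad\text{and}\qquad z\ell'u+\tfrac12(z\ell''-\ell')u^2 .$$

Up to $O(\langle u^4\rangle)$, we have $\mathrm{Cov}_n[u,u]=\kappa_2+w\kappa_3$ and $\mathrm{Cov}_n[u,u^2]=\kappa_3+2m\kappa_2$. The average of the covariance over $z$ is therefore

$$\ell'\kappa_2+\gamma\ell'\kappa_3+\tfrac12(\ell''-\gamma\ell')(\kappa_3+2m\kappa_2)+O(\langle u^4\rangle).$$

Subtracting the two expansions leaves $\frac12(\ell''+\gamma\ell')\kappa_3$. Hence

$$n^{3/2}\,\mathbb E[\mathrm{QWAIC}-G_n^Q]\longrightarrow-\frac{(1-2a)\sqrt v}{4a^2(1-a)^2}\ \mathbb E\langle(t-\bar t)^3\rangle_\xi,$$

which is negative by (C4).

*The case $a=0$.* Let $\tilde m=\langle u^2\rangle/m\in[m,1/2]$. Then $\theta_B=m(1+w\tilde m)/(1+wm)$, so $\ell(\theta_B)-\ell(m)=w\kappa_2/m+O(\tilde m^2)$. Thus

$$\mathbb E_z[z\,\ell(\theta_B)]=\kappa_2/m+O(\tilde m^2).$$

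The second argument of $\mathrm{Cov}_n$ is now $z\log t+O(u)$ plus a constant. Its covariance with $\log(1+wu)$, averaged over $z$, is

$$\mathrm{Cov}[u,\log t]+O\bigl(\langle u^4\rangle^{1/2}(1+\langle\log^2t\rangle^{1/2})\bigr).$$

Both error terms have expectation $O(1/n)$. Hence

$$\sqrt n\,\mathbb E[\mathrm{QWAIC}-G_n^Q]\longrightarrow\sqrt v\ \mathbb E\Bigl[\mathrm{Cov}_\xi[t,\log t]-\frac{\mathrm{Var}_\xi[t]}{\bar t}\Bigr],$$

which is positive by (C4). ∎
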